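# Dual Momentum Rejects False Local Minima of Nonconvex Robust PCA without Escaping Them

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wu and Ding add momentum to the multiplier of ADMM for nonconvex robust PCA and suggest that it avoids local minima. We ask in what sense this is true. We show that at a large penalty the momentum cannot carry the iterates out of a regular local minimum, but that it does distinguish false minima from the planted one. The reason is an angle gap. For almost all low-rank plus sparse data, every false decomposition, of any rank and any support, has $\sin^2\varphi\le\nu$. Here $\varphi$ is the angle between its tangent space and its support, and $\nu$ is its largest leverage score. This bound is asymptotically sharp. Dual momentum is unstable precisely at small angles. Consequently, under the schedule of Wu and Ding and arbitrarily small random perturbations, the following holds almost surely: if the rank and the error signs settle at a decomposition with $\varphi>0$ and $\nu<7/12$, then it is the planted one. Under standard incoherence conditions the planted decomposition remains attracting. We also give an open set of instances on which ordinary ADMM settles at a false minimum that dual momentum rejects.**

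## I. INTRODUCTION

Robust principal component analysis (RPCA) [2] recovers a low-rank matrix $L_0$ and a sparse matrix $E_0$ from $D=L_0+E_0\in\mathbb R^{N_1\times N_2}$. Wu and Ding [1] use the model

$$\min_{L,E}\ \hat g(L)+\lambda\|E\|_1\quad\text{s.t. }D=L+E,\qquad \hat g(L)=\sum_i g(\sigma_i(L)),\tag{1}$$

with a concave function $g$. They solve it by the alternating direction method of multipliers (ADMM), with a growing penalty and an extrapolated multiplier. They call the extrapolation *dual momentum*, and their motivation is to avoid poor local minima. Their analysis concerns stationarity, however, which every local minimum satisfies.

This leaves a natural question. *Can dual momentum tell a false local minimum from the planted decomposition?*

The contributions of this paper are as follows. (A) We prove a sharp angle gap for false decompositions of generic data. It gives a checkable certificate of exact recovery that requires no knowledge of the true rank or support (Theorem 1). (B) We compute the critical angle of the iteration and deduce that it almost surely settles at no false transversal decomposition of moderate leverage (Theorems 2 and 3). (C) We prove that regular minima above the critical angle remain attracting (Theorem 4). (D) We prove that at a large penalty the iterates do not leave the neighborhood of any regular minimum (Theorem 5). Rejection therefore shows up as a rank or sign pattern that fails to settle.

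**Notations**: $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms. An index set $\Omega$ also denotes the space of matrices supported on it, and $A$ denotes its complement. $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. $\mathcal M_r$ is the manifold of rank-$r$ matrices. A matrix $L$ with column space $\mathcal U$ and row space $\mathcal V$ has the tangent space
$$T=T(L)=\{X:(I-P_{\mathcal U})X(I-P_{\mathcal V})=0\}.$$
A *decomposition* of $D$ is a pair $(L,\Omega)$ with $L\ne0$ and $D-L\in\Omega$. Its angle and its leverage are defined by

$$\sin^2\varphi=\min_{X\in T,\ \|X\|_F=1}\|P_AX\|_F^2,\qquad \nu(L)=\max_{i,j}\{\|P_{\mathcal U}\boldsymbol e_i\|_2^2,\ \|P_{\mathcal V}\boldsymbol e_j\|_2^2\}.\tag{2}$$

It is *transversal* if $\varphi>0$, that is, if $T\cap\Omega=\{0\}$. It is *false* if $L\neq L_0$.

## II. BACKGROUND AND RELATED WORK

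### A. Nonconvex RPCA with dual momentum

[**Assumption 1**] $g:[0,\infty)\to\mathbb R$ is concave and nondecreasing, $g(0)=0$, $g'$ is $\rho$-Lipschitz, and $\gamma=g'(0)>0$.

This covers the piecewise regularizer of [1], SCAD, MCP, ETP and the nuclear norm. The function $\hat g+\frac\rho2\|\cdot\|_F^2$ is convex. For a compact SVD $L=U\,\mathrm{diag}(\sigma_i)V^T$, the formula of Lewis [3] gives

$$\partial\hat g(L)=\{U\,\mathrm{diag}(g'(\sigma_i))V^T+W:\ W\in T^\perp,\ \|W\|\le\gamma\}.\tag{3}$$

We let $S_\tau$ be either of the two thresholding rules in [1]. The *exact rule* is the proximal map of $\tau\hat g$, with a measurable selection if necessary. The *one-step rule* replaces each singular value $\sigma$ by $(\sigma-\tau g'(\sigma))_+$. For $\tau\rho\le1/2$, both act on singular values by

$$s_\tau(\sigma)=(\sigma-\tau\psi_\tau(\sigma))_+,\tag{4}$$

where $\psi_\tau=g'\circ s_\tau$ or $\psi_\tau=g'$, respectively. In both cases $\psi_\tau$ is nonincreasing and $2\rho$-Lipschitz, takes values in $[0,\gamma]$, and has $\psi_\tau(0)=\gamma$. By (3), the matrix $(P-S_\tau(P))/\tau$ is bounded and lies within $O(\tau)$ of $\partial\hat g(S_\tau(P))$.

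---

**Algorithm 1** ADMM with dual momentum, where $\tau_k=1/\mu_k$

**Input**: $D$, $\lambda$, $E^0$, $Y^0$, $Y^{-1}$. For $k=0,1,\dots$:

1) $\hat Y^k=Y^k+\beta_k(Y^k-Y^{k-1})+\xi^k$.
2) $L^{k+1}=S_{\tau_k}(P^k)$, where $P^k=D-E^k+\tau_k\hat Y^k$.
3) $E^{k+1}$ is the soft thresholding of $D-L^{k+1}+\tau_k\hat Y^k$ at level $\lambda\tau_k$.
4) $Y^{k+1}=\hat Y^k+\mu_k(D-L^{k+1}-E^{k+1})$.

---

[**Assumption 2**] $\beta_k\in[0,1]$ and $\beta_k\to\beta$. The penalties $\mu_k>0$ are nondecreasing, and $\mu_{k+1}/\mu_k\to\kappa\in[1,\infty)$. The perturbations satisfy $\|\xi^k\|_F\le1$.

Algorithm 3 of [1] is the case $\xi^k=0$, with the sign of the multiplier taken from the augmented Lagrangian there. Its momentum is $\beta_{k+1}=(\alpha_k-1)/\alpha_{k+1}$ with $\alpha_k^2=1+k/4$. Hence $\beta=1$ and $\beta_k\le1-2/\sqrt{k+3}$. The experiments in [1] use $\kappa=1.2$.

Steps 3 and 4 give $Y^{k+1}\in\lambda\partial\|E^{k+1}\|_1$. Thus $Y^k$ and $\hat Y^k$ are bounded for $k\ge2$, independently of the initial point. With $Z^k=D-E^k$ and $G^{k+1}=\mu_k(P^k-L^{k+1})$, we have

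$$Z^{k+1}-L^{k+1}=O(\tau_k),\qquad Z^{k+1}=Z^k-\tau_k(G^{k+1}-Y^{k+1}).\tag{5}$$

In particular, if $\kappa>1$, then $(L^k,E^k)$ always converges. Convergence alone therefore says little about the limit.

A run **settles** at $(L,\Omega)$ if $(L^k,E^k)\to(L,D-L)$ and, for all large $k$, $\operatorname{rank}L^k=\operatorname{rank}L$ and $\operatorname{sgn}E^k$ is a fixed matrix with support $\Omega$.

We call $L^*=U\,\mathrm{diag}(\sigma_i)V^T$ a **regular minimum** if, for $E^*=D-L^*$ and $\Omega=\operatorname{supp}E^*$, the pair $(L^*,\Omega)$ is transversal and some $Y^*$ satisfies the strict KKT conditions

$$P_TY^*=U\,\mathrm{diag}(g'(\sigma_i))V^T,\quad\|P_{T^\perp}Y^*\|<\gamma,\quad P_\Omega Y^*=\lambda\operatorname{sgn}E^*,\quad\|P_AY^*\|_\infty<\lambda.\tag{6}$$

Theorem 5 shows that such a point is a strict local minimum.

### B. Local minima and identifiability

The usual avoidance theorems concern strict saddle points [4]. For RPCA, Josz and Lai [5] show that certain non-strict spurious minima repel the subgradient method, whereas strict minima are stable for that method [6]. Cai, Lai and Li [7] prove avoidance of spurious critical points in the symmetric rank-one case. Gong, Lai and Ma [8] show that the planted factors are sharp local minima of the factorized $L_1$ loss. Our rejection result applies to strict minima of arbitrary rank.

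Principal angles are known to govern the local behavior of ADMM [9], [10], and Poon and Liang [10] explain why inertia fails on spiral trajectories. We use an instability of this kind as a selection mechanism.

Transversality gives local uniqueness [11], [12]. Chandrasekaran et al. [11] also prove uniqueness among decompositions that satisfy their rank-sparsity condition; see also [13]. Theorem 1 assumes generic data, but it places no bound on the rank or on the size of the support.

Two ideas in its proof come from rigidity theory. One is the transfer of tangent vectors between generic realizations [14]. The other is the principle that vertex-redundant local uniqueness implies global uniqueness, proved for frameworks by Tanigawa [15] and for matrix completion by Jackson, Jordán and Tanigawa [16]. In our setting the competitor may have a different rank, and the corrupted entries are unknown.

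## III. ANGLE OF A FALSE DECOMPOSITION

[**Theorem 1**]: Fix $r\ge1$ and $\Omega_0$. For almost every $(L_0,E_0)\in\mathcal M_r\times\Omega_0$, every decomposition $(L,\Omega)$ of $D=L_0+E_0$ has the following properties.

(a) If $L\ne L_0$, then $\sin^2\varphi\le\nu(L)$.

(b) If $\Omega_0\not\subset\Omega$, then $P_TP_\Omega P_T|_T$ has an eigenvalue in $[1-2\nu(L),1)$.

(*Proof*): For each $A$ and $r'$, consider the semialgebraic set
$$\{(L_0,E_0,L)\in\mathcal M_r\times\Omega_0\times\mathcal M_{r'}:\ P_A(L_0+E_0-L)=0\}.$$
It is a finite union of smooth submanifolds [17]. Project each of them to $\mathcal M_r\times\Omega_0$. By Sard's theorem, the critical values of these finitely many projections form a null set. Outside this set, every tangent vector at $(L_0,E_0)$ lifts at every point of the fiber. Differentiating the constraint shows that every decomposition satisfies

$$P_A\big(T(L_0)+\Omega_0\big)\subset P_A\,T(L).\tag{7}$$

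For (a), suppose that $\sin^2\varphi>\nu=\nu(L)$. We show that $L=L_0$ in three steps.

*Step 1. If $X\in T$ and $P_AX$ is supported in column $j$, then $X=\boldsymbol u\boldsymbol e_j^T$ with $\boldsymbol u\in\mathcal U$.*

Put $X'=X-P_{\mathcal U}X\boldsymbol e_j\boldsymbol e_j^T\in T$. Its $j$th column is orthogonal to $\mathcal U$, so it equals $(I-P_{\mathcal U})X'P_{\mathcal V}\boldsymbol e_j$. Since $P_AX'$ is supported in that column,
$$\sin^2\varphi\,\|X'\|_F^2\le\|P_AX'\|_F^2\le\nu\|X'\|_F^2.$$
Hence $X'=0$.

*Step 2. $A\cap\Omega_0=\emptyset$.*

Suppose that $(i,j)\in A\cap\Omega_0$. By (7) and Step 1, $P_A(\boldsymbol u\boldsymbol e_j^T)=\boldsymbol e_i\boldsymbol e_j^T$ for some $\boldsymbol u\in\mathcal U$. Then
$$\sin^2\varphi\,\|\boldsymbol u\|_2^2\le1=u_i^2\le\nu\|\boldsymbol u\|_2^2,$$
which is a contradiction.

*Step 3. The column space of $L_0$ lies in $\mathcal U$.*

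Let $\boldsymbol w$ belong to that column space. Since $\boldsymbol w\boldsymbol e_j^T\in T(L_0)$, (7) and Step 1 give $\boldsymbol u_j\in\mathcal U$ with $P_A((\boldsymbol u_j-\boldsymbol w)\boldsymbol e_j^T)=0$ for every $j$. Choose a nonzero $\boldsymbol z\in\mathcal V$ and put
$$X=\sum_jz_j\boldsymbol u_j\boldsymbol e_j^T-\boldsymbol w\boldsymbol z^T.$$
Then $X\in T$ and $P_AX=0$, so $X=0$. Any column with $z_j\ne0$ now gives $\boldsymbol w=\boldsymbol u_j\in\mathcal U$.

By Step 3, $L-L_0\in T$. By Step 2, $P_A(L-L_0)=P_AE_0=0$. Thus $L=L_0$.

For (b), take $(i,j)\in A\cap\Omega_0$. By (7), $\boldsymbol e_i\boldsymbol e_j^T$ lies in the range of $P_AP_TP_A$. The least positive eigenvalue of this operator is therefore at most $\|P_T(\boldsymbol e_i\boldsymbol e_j^T)\|_F^2\le2\nu$. It is also an eigenvalue of $P_TP_AP_T=P_T-P_TP_\Omega P_T$. ∎

The outlier values may also be adversarial.

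[**Corollary 1**]: For almost every $L_0\in\mathcal M_r$ and every $E_0$ with at most $d$ nonzero entries in each row and column, every false decomposition of $L_0+E_0$ has $\sin^2\varphi\le(2d+1)\nu(L)$.

(*Proof*): Let $\Omega_0=\operatorname{supp}E_0$. Split $X\in T$ orthogonally as $P_{\mathcal U}X+(I-P_{\mathcal U})XP_{\mathcal V}$. Each column of the first term, and each row of the second, has at most a fraction $d\nu$ of its squared norm on $\Omega_0$. Hence

$$\|P_{\Omega_0}X\|_F^2\le2d\nu(L)\|X\|_F^2.\tag{8}$$

Enlarging $\Omega$ to $\Omega\cup\Omega_0$ thus lowers $\sin^2\varphi$ by at most $2d\nu(L)$. Now $(L,\Omega\cup\Omega_0)$ is a decomposition of the uncorrupted matrix $L_0$, and Theorem 1(a) applies with an empty outlier set. ∎

The planted pair passes the test $\sin^2\varphi>\nu$ even under very dense corruption. Suppose that $N_1=N_2=n$ and that each entry is clean independently with probability $p\ge C\nu(L_0)\log n$. Then $\|P_TP_AP_T-pP_T\|\le p/2$ with high probability [18, Theorem 4.1], so $\sin^2\varphi\ge p/2>\nu(L_0)$.

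## IV. CRITICAL ANGLE OF THE DUAL MOMENTUM

Fix a decomposition. Section V shows that the local behavior of Algorithm 1 is governed by the following linear map on $\Omega\times A\times A$:

$$M(e,y,y^-)=\big(\kappa P_\Omega P_T(e-\hat y),\ \ \hat y+P_AP_T(e-\hat y),\ \ y\big),\qquad\hat y=(1+\beta)y-\beta y^-.\tag{9}$$

Choose an orthonormal eigenbasis of $P_TP_\Omega P_T|_T$. An eigenvector $X$ with eigenvalue $x=c^2=1-s^2\in(0,1)$ can be written as $X=cp+sq$, with unit matrices $p\in\Omega$ and $q\in A$. Then $P_Tp=cX$ and $P_Tq=sX$. In the basis $(p,0,0),(0,q,0),(0,0,q)$, the map $M$ has the invariant block

$$B_x=\begin{pmatrix}\kappa c^2&-\kappa cs(1+\beta)&\kappa cs\beta\\ cs&c^2(1+\beta)&-c^2\beta\\0&1&0\end{pmatrix},\tag{10}$$

whose characteristic polynomial is

$$\chi_x(z)=(1-x)z^3+x(z-1)(z-\kappa)(z-\beta).\tag{11}$$

The remaining blocks are simple. The eigenvalue $x=0$ gives a nilpotent block, and $x=1$ gives the scalar $\kappa$. The map vanishes on $\Omega\cap T^\perp$. With $N=A\cap T^\perp$, its eigenvalues on $N\times N$ are $1$ and $\beta$.

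Let $x_*=x_*(\beta,\kappa)$ be the smallest positive root of

$$h(x)=1-(\kappa+\beta+\kappa\beta)x+\kappa\beta(1+\kappa+\beta-\kappa\beta)x^2.\tag{12}$$

By Lemma 2 in the Appendix, the spectral radius of $B_x$ is below one for $x<x_*$ and above one for $x_*<x<1$.

TABLE I. The threshold $x_*$ and the leverage bound $1-x_*$.

| Schedule | $x_*$ | $1-x_*$ |
|---|---|---|
| $\kappa=1,\ \beta\le1/2$ | $1$ | $0$ |
| $\kappa=1,\ \beta>1/2$ | $1/(2\beta)$ | $1-1/(2\beta)$ |
| $\beta=0$ | $1/\kappa$ | $1/6$ for $\kappa=1.2$ |
| $\beta=1$, as in [1] | $1/(2\kappa)$ | $7/12$ for $\kappa=1.2$ |

## V. CONVERGENCE ANALYSIS

Assumptions 1 and 2 hold throughout. In Theorems 2 and 3, the $\xi^k$ are independent and have densities. They may be arbitrarily small and may decay arbitrarily fast. Some randomization is necessary, since an unperturbed run can start exactly at a false fixed point.

[**Theorem 2**]: Let $D$ be arbitrary. Call a decomposition *unstable* if $P_TP_\Omega P_T|_T$ has an eigenvalue in $(x_*,1)$.

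(a) There is $\mu_*=\mu_*(D,g,\lambda,\beta,\kappa)$ such that, if $\lim\mu_k>\mu_*$, the run almost surely settles at no unstable transversal decomposition.

(b) If $\kappa=1$ and $\mu_k\to\infty$, the run almost surely settles at no unstable decomposition.

(*Proof*): Fix an unstable pair $(\bar L,\Omega)$ and a sign matrix $\Sigma$ with support $\Omega$. For $\delta>0$, let $\mathcal E_K$ be the event that for all $k\ge K$,
$$\operatorname{rank}L^k=\operatorname{rank}\bar L,\quad\operatorname{sgn}E^k=\Sigma,\quad\|L^k-\bar L\|_F<\delta,\quad\|Z^k-\bar L\|_F<\delta.$$
Let $q$ be as in (10) for an eigenvalue $x\in(x_*,1)$. Compare two runs in $\mathcal E_K$ whose perturbations agree, except that the two values of $\xi^K$ differ by $tq$ with $t\neq0$. We show that this is impossible.

*Step 1. The difference of the runs.* Write $\Delta$ for this difference, and put $e^k=\mu_k\Delta E^k$, $y^k=\Delta Y^k$ and $\hat y^k=\Delta\hat Y^k$. Both multipliers equal $\lambda\Sigma$ on $\Omega$, so $e^k\in\Omega$ and $y^k,\hat y^k\in A$.

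Fix $\varepsilon>0$. If $\delta$ and $\tau_K$ are small, Lemma 1 in the Appendix applies to the two matrices $P^k$. It gives

$$l^k:=\mu_k\Delta L^{k+1}=P_T(\hat y^k-e^k)+R^k,\qquad\|R^k\|_F\le\varepsilon\|\hat y^k-e^k\|_F.\tag{13}$$

Since the signs are fixed, lines 3 and 4 of Algorithm 1 give exactly

$$e^{k+1}=\frac{\mu_{k+1}}{\mu_k}P_\Omega(\hat y^k-l^k),\qquad y^{k+1}=P_A(\hat y^k-l^k).\tag{14}$$

Put $w^k=(e^k,y^k,y^{k-1})$ and $v=(-\kappa cs\,p,\ c^2q,\ 0)$. For large $K$ we obtain

$$w^{K+1}=tv+O(\varepsilon|t|),\qquad w^{k+1}=Mw^k+O(\varepsilon\|w^k\|)\quad(k>K).\tag{15}$$

*Step 2. The difference grows exponentially.* Split the state space into $M$-invariant subspaces $W_u\oplus W_c$, where $W_u$ corresponds to the eigenvalues of modulus greater than one.

We claim that $v\notin W_c$. In coordinates, the second column of $B_x$ is $(1+\beta)v+(0,0,1)^T$, and the third is $-\beta v$. Suppose that $fB_x=zf$ with $|z|>1$ and $fv=0$. The third column gives $f_3=0$, the second gives $f_2=0$, and then $fv=0$ gives $f_1=0$. Thus no unstable left eigenvector of $B_x$ annihilates $v$, which proves the claim.

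Choose norms and constants $a>b>1$ such that $\|Mw\|\ge a\|w\|$ on $W_u$ and $\|Mw\|\le b\|w\|$ on $W_c$. Choose $\Gamma>0$ so that $v$ lies in the interior of the cone $\|w_c\|\le\Gamma\|w_u\|$. For $w^k$ in this cone, (15) gives
$$\|w_u^{k+1}\|\ge(a-C\varepsilon)\|w_u^k\|,\qquad\|w_c^{k+1}\|\le(b\Gamma+C\varepsilon)\|w_u^k\|,$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, the cone contains $w^{K+1}$ and is invariant, and $\|w_u^{k+1}\|\ge b\|w_u^k\|>0$.

*Step 3. Such growth is impossible.* In case (b), $\|w^k\|=O(1+\mu_k)$ and $\mu_k^{1/k}\to1$. This contradicts Step 2.

In case (a), $P_A$ restricted to the fixed-rank manifold is an immersion at $\bar L$. For small $\delta$, (5) therefore gives
$$\|L^k-\bar L\|_F\le C\|P_A(L^k-\bar L)\|_F=C\|P_A(L^k-Z^k)\|_F=O(\tau_{k-1})$$
in both runs. Using (5) again, $e^k$ is bounded. Hence $w^k$ is bounded, which contradicts Step 2.

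*Step 4. Probability zero.* Fix all perturbations except $\xi^K$. The values of $\xi^K$ that lead to $\mathcal E_K$ meet every line parallel to $q$ in at most one point. By Fubini's theorem, $\Pr(\mathcal E_K)=0$ for all large $K$, provided that $\lim\mu_k$ exceeds a threshold depending on $(\bar L,\Omega)$.

For each rank and support, the transversal decompositions of $D$ form a discrete semialgebraic set. They are therefore finite in number, and (a) follows by taking the largest threshold.

For (b), fix the rank and $\Sigma$, and cover the unstable decompositions by countably many of the open $\delta$-balls above. A run that settles at one of them belongs to one of countably many null events. ∎

Combining the two preceding theorems gives the main result.

[**Theorem 3**]: Fix $r$ and $\Omega_0$. For almost every $(L_0,E_0)\in\mathcal M_r\times\Omega_0$, if $\lim\mu_k>\mu_*$, then the following statements hold with probability one.

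(a) If the run settles at a transversal decomposition $(L,\Omega)$ with $\nu(L)<1-x_*$, then $L=L_0$ and $E^k\to E_0$.

(b) Suppose that $\kappa=1$ and $\mu_k\to\infty$. If the run settles at any decomposition with $2\nu(L)<1-x_*$, then $\Omega\supset\Omega_0$, and $L=L_0$ outside $\Omega$.

For almost every $L_0$ and every $E_0$ as in Corollary 1, statement (a) holds with $(2d+1)\nu(L)$ in place of $\nu(L)$.

(*Proof*): If $L\ne L_0$ in (a), Theorem 1(a) gives $1>\cos^2\varphi\ge1-\nu(L)>x_*$. The decomposition is then unstable, and Theorem 2(a) excludes it. Part (b) follows in the same way from Theorems 1(b) and 2(b). The last statement uses Corollary 1. ∎

The condition on $\lim\mu_k$ is automatic for the schedule of [1], and the leverage bound is then $7/12$. Geometric growth alone, as in the inexact augmented Lagrange multiplier method [19], gives the bound $1/6$ for the same $\kappa$. At a constant penalty, the selection comes entirely from the momentum.

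We next show that minima with a large angle are retained.

[**Theorem 4**]: Let $L^*$ be a regular minimum of rank $r$ with $\cos^2\varphi<x_*$. For the one-step rule, assume also that $g'(\sigma_r(L^*))=0$. Suppose that $\beta_k\le1-2/k$ for large $k$ and that $\lim\mu_k$ is sufficiently large. Then for each large $K$ there is $\delta_K>0$ such that the run settles at $(L^*,\Omega)$ whenever

$$\mu_K\|E^K-E^*\|_F+\|Y^K-Y^*\|_F+\|Y^{K-1}-Y^*\|_F+\sum_{k\ge K}k\|\xi^k\|_F<\delta_K.\tag{16}$$

(*Proof*): Now put $e^k=\mu_k(E^k-E^*)$, $y^k=Y^k-Y^*$, $\hat y^k=\hat Y^k-Y^*$ and $l^k=\mu_k(L^{k+1}-L^*)$. Suppose that $\|e^k\|_F+\|\hat y^k\|_F\le\delta_0$, with $\delta_0$ and $\tau_k$ small.

The matrix $Y^*+P_N\hat y^k$ still satisfies (6). Under either rule, it follows that
$$S_{\tau_k}\big(L^*+\tau_k(Y^*+P_N\hat y^k)\big)=L^*.$$
Also, $P^k=L^*+\tau_k(Y^*+\hat y^k-e^k)$. Weyl's inequality gives $\sigma_{r+1}(P^k)\le\tau_k\gamma'$ for a fixed $\gamma'<\gamma$, so $\operatorname{rank}L^{k+1}=r$ by (4). Lemma 1 then yields
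$$l^k=P_T(\hat y^k-e^k)+R^k,\qquad\|R^k\|_F\le\varepsilon\|(I-P_N)\hat y^k-e^k\|_F.$$
The argument of the soft threshold is $E^*+\tau_k(Y^*+\hat y^k-l^k)$. By (6), $\operatorname{sgn}E^{k+1}=\operatorname{sgn}E^*$, and (14) holds.

After two such steps, $e^k\in\Omega$ and $y^k,y^{k-1}\in A$, and all three are $O(\delta_K)$. Put $n^k=P_Ny^k$ and $w^k=(e^k,\ y^k-n^k,\ y^{k-1}-n^{k-1})$. From (14),
$$w^{k+1}=Mw^k+O(\varepsilon\|w^k\|+\|\xi^k\|_F),$$
$$n^{k+1}-n^k=\beta_k(n^k-n^{k-1})+O(\|w^k\|+\|\xi^k\|_F).$$

By Section IV, $M$ has spectral radius below one on the complement of $N\times N$. For small $\varepsilon$ and a suitable norm, we therefore have $\|w^{k+1}\|\le\theta\|w^k\|+C\|\xi^k\|_F$ with $\theta<1$. Hence $\sum_kk\|w^k\|\le C_K\delta_K$. Moreover,
$$\sum_{k\ge j}\prod_{i=j+1}^k\beta_i\le\sum_{k\ge j}\frac{j(j-1)}{k(k-1)}=j,$$
so $\sum_k\|n^{k+1}-n^k\|_F\le C_K'\delta_K$.

These estimates hold as long as the $\delta_0$-bound does. For small $\delta_K$, they preserve that bound by induction. Thus $w^k\to0$ and $l^k\to0$, and the run settles. ∎

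Finally, rejection does not move the iterates far. The following proof adapts the standard argument for sharp weakly convex functions [20].

[**Theorem 5**]: A regular minimum $L^*$ is a strict local minimum of $F(L)=\hat g(L)+\lambda\|D-L\|_1$. There are $R,C>0$ with the following property for every momentum schedule in $[0,1]$. If $K\ge2$, $\mu_K$ is sufficiently large and $\|Z^K-L^*\|_F\le R$, then

$$\|Z^k-L^*\|_F\le\max\{\|Z^K-L^*\|_F,\ C/\mu_K\}\qquad(k\ge K).\tag{17}$$

(*Proof*): Use the slack in (6) to choose subgradients of the two terms of $F$. For every $H$ this gives
$$F(L^*+H)-F(L^*)\ge(\gamma-\|P_{T^\perp}Y^*\|)\|P_{T^\perp}H\|_*+(\lambda-\|P_AY^*\|_\infty)\|P_AH\|_1-\tfrac\rho2\|H\|_F^2.$$
By transversality, the first two terms together are at least $2c_0\|H\|_F$ for some $c_0>0$. This proves the first claim.

Choose $R\le1$ with $\rho R\le c_0$, and suppose that $d_k=\|Z^k-L^*\|_F\le R$. Both $L^{k+1}$ and $Z^{k+1}$ lie within $O(\tau_k)$ of $Z^k$. The matrix $G^{k+1}$ lies within $O(\tau_k)$ of $\partial\hat g(L^{k+1})$, and $Y^{k+1}\in\lambda\partial\|E^{k+1}\|_1$. The subgradient inequalities therefore give
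$$\langle G^{k+1}-Y^{k+1},Z^k-L^*\rangle\ge F(Z^k)-F(L^*)-\tfrac\rho2d_k^2-O(\tau_k)\ge c_0d_k-O(\tau_k).$$
By (5), $d_{k+1}^2\le d_k^2-2c_0\tau_kd_k+C'\tau_k^2$. Thus either $d_{k+1}\le d_k$, or $d_k=O(\tau_k)$ and hence $d_{k+1}\le C\tau_k$. Induction proves (17) once $C\tau_K\le R$. ∎

## VI. ANALYTICAL EXAMPLES

Sections VI.A and VI.B use a regularizer whose derivative vanishes beyond a threshold, such as the one in [1].

### A. The planted decomposition is retained

Suppose that $g'(\sigma_r(L_0))=0$ and that $\Omega_0=\operatorname{supp}E_0$ has at most $d$ entries in each row and column. Suppose also that

$$d\nu(L_0)<1/6,\qquad2\lambda d<\gamma.\tag{18}$$

By (8), $\cos^2\varphi<1/3$. To verify (6), we use the usual Neumann series certificate [11], [13].

For $Z\in\Omega_0$ we have $\|Z\|\le d\|Z\|_\infty$. Each of $P_{\mathcal U}Z$, $ZP_{\mathcal V}$ and $P_{\mathcal U}ZP_{\mathcal V}$ has entries bounded by $d\nu\|Z\|_\infty$, so $\|P_TZ\|_\infty\le3d\nu\|Z\|_\infty$. Hence
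$$W=\sum_{m\ge0}(P_{\Omega_0}P_T)^m\operatorname{sgn}E_0$$
satisfies $\|W\|_\infty<2$, and $Y^*=\lambda P_{T^\perp}W$ satisfies (6).

Thus $L_0$ is a regular minimum. Since $1/3<5/12$, Theorem 4 applies to it under the schedule of [1].

### B. A false minimum that attracts ordinary ADMM

Let $H$ be a Hadamard matrix of order $\ell$. Let $\boldsymbol b\in\{\pm1\}^m$ have zero sum, where $m\ge12d$. Put $n=1+\ell m$ and
$$S=0\oplus(H\otimes\boldsymbol b\boldsymbol b^T),\qquad\bar L_0=t(\mathbf 1\mathbf 1^T+S).$$
Take $t$ large and $\lambda<\gamma/\|S\|=\gamma/\sqrt{m(n-1)}$. This allows $\lambda$ of the usual order $n^{-1/2}$.

The matrix $\bar L_0$ has rank $\ell+1$ and leverage $1/n+1/m$. Fix $\Omega_0$ as in Section VI.A. Then (18) holds for all $(L_0,E_0)\in\mathcal M_{\ell+1}\times\Omega_0$ near $(\bar L_0,0)$.

For such data, define
$$L^*=D\boldsymbol e_1\boldsymbol e_1^TD/D_{11},\qquad\Omega=\{(i,j):i,j\ge2\}.$$
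At the base point $(\bar L_0,0)$, we have $L^*=t\mathbf 1\mathbf 1^T$ and $E^*=tS$. A tangent matrix $\boldsymbol a\mathbf 1^T+\mathbf 1\boldsymbol c^T$ that vanishes on the first row and column is zero, so the pair is transversal.

Since $|A|=2n-1=\dim T$, the equation $P_T(\lambda S+Y_A)=0$ has a unique solution $Y_A\in A$, which depends continuously on $D$. At the base point $Y_A=0$, because the rows and columns of $S$ sum to zero. Hence (6) holds on a neighborhood of the base point.

Therefore $L^*$ is a false regular minimum with $\nu(L^*)$ close to $1/n$. It is not global for large $t$, since $F(L^*)$ grows linearly in $t$ while $F(L_0)$ stays bounded.

By Theorem 4, ordinary ADMM with a large constant penalty settles at $L^*$ from an open set of states, even under small perturbations. By Theorems 1 and 2, for almost all these instances the schedule of [1] almost surely does not settle there. Both methods are locally attracted to $L_0$.

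### C. Sharpness of the leverage bound

Take $n\times n$ data near $(L_0,E_0)=(\mathbf 1\mathbf 1^T,0)$, with $r=1$ and $\Omega_0=\{(1,1)\}$. Obtain a false $L$ by rescaling the first column of $L_0$ to match $D_{11}$, and let $\Omega$ be the rest of that column.

At the base point, write $X\in T$ as $\boldsymbol a\mathbf 1^T+\mathbf 1\boldsymbol c^T$ with $\boldsymbol a\perp\mathbf 1$. Then
$$Q:=\|P_AX\|_F^2=(a_1+c_1)^2+(n-1)\|\boldsymbol a\|_2^2+n\sum_{j\ge2}c_j^2.$$
The Cauchy–Schwarz inequality gives $c_1^2\le nQ/(n-1)$. Consequently,
$$\|X\|_F^2=n\|\boldsymbol a\|_2^2+n\|\boldsymbol c\|_2^2\le\frac{n(n+1)}{n-1}\,Q.$$
Thus $\sin^2\varphi\ge\frac{n-1}{n+1}\,\nu$ at the base point. By continuity, the constant $1$ in Theorem 1(a) cannot be lowered.

Some leverage condition is also necessary in Theorem 3. If $g'$ vanishes at all nonzero singular values of $D$, then $L^*=D$ is a regular minimum with $Y^*=0$ and $\varphi=\pi/2$. It absorbs every outlier, and it is attracting by Theorem 4.

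## VII. CONCLUSION

We have given a precise sense in which dual momentum avoids false local minima. For generic data, a false decomposition of low leverage has a tangent space that nearly meets its support, and the momentum makes such a decomposition unstable. A run that settles at a transversal decomposition of moderate leverage has therefore almost surely recovered the planted matrices.

The result does not assert that every run settles, and at a large penalty the momentum provides no macroscopic escape. Non-transversal limits under geometric penalty growth, and the three-block iteration for low-rank representation in [1], remain open.

## APPENDIX

(*Lemma 1*). Let $\bar L\in\mathcal M_r$ and $\varepsilon>0$. If $\tau$ is small, $P$ and $P'$ are close to $\bar L$, and both $S_\tau(P)$ and $S_\tau(P')$ have rank $r$, then
$$\|S_\tau(P)-S_\tau(P')-P_{T(\bar L)}(P-P')\|_F\le\varepsilon\|P-P'\|_F.$$

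(*Proof*): The best rank-$r$ approximation $\Pi$ is smooth near $\bar L$, with derivative $P_{T(\bar L)}$ at $\bar L$. Hence $\Pi-P_{T(\bar L)}$ is $\varepsilon/2$-Lipschitz on a small ball.

Put $\bar\sigma=\sigma_r(\bar L)$. Let $\eta$ equal $0$ below $\bar\sigma/3$, equal $1$ above $2\bar\sigma/3$, and be linear in between. By (4) and the rank assumption, $S_\tau=\Pi-\tau\Psi$ at $P$ and $P'$, where $\Psi$ applies $\eta\psi_\tau$ to the singular values.

A Lipschitz function $f$ with $f(0)=0$, applied to singular values, defines a map that is $\sqrt2\,\mathrm{Lip}(f)$-Lipschitz in the Frobenius norm [21]. Since $\mathrm{Lip}(\eta\psi_\tau)\le2\rho+3\gamma/\bar\sigma$, the map $\tau\Psi$ is $\varepsilon/2$-Lipschitz for small $\tau$. ∎

(*Lemma 2*). We have $0<x_*\le1$. For $0\le x<x_*$, all roots of $\chi_x$ have modulus below one. For $x_*<x<1$, some root has modulus above one.

(*Proof*): The elementary symmetric functions of the roots $z_1,z_2,z_3$ are $x(1+\kappa+\beta)$, $x(\kappa+\beta+\kappa\beta)$ and $x\kappa\beta$. Therefore
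$$h(x)=\prod_{i<j}(1-z_iz_j).$$
This product is nonnegative whenever all the roots lie in the closed unit disk.

The polynomial $h$ is convex, and $h(0)=1$. If $\kappa\beta\le1$, then $h(1)=(1-\kappa)(1-\beta)(1-\kappa\beta)\le0$. Hence $x_*\le1$ and $h<0$ on $(x_*,1)$.

If $\kappa\beta>1$, then $h(1/(\kappa\beta))=(1-\kappa\beta)/(\kappa\beta)<0$. Hence $h<0$ on $(x_*,1/(\kappa\beta)]$, while for larger $x$ the product of the roots exceeds one. This proves instability in both cases.

At $x=0$ all the roots vanish. For $x<x_*$ we have $\chi_x(1)>0$ and $\chi_x(-1)<0$, and a conjugate pair on the unit circle would force $h(x)=0$. By continuity, the roots stay inside the circle. ∎
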